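# Decentralized Composite Optimization without Knowledge of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected network, decentralized gradient methods can use a constant step size that does not depend on the network. We determine whether this property extends to directed, time-varying networks, and what it costs. We give a proximal gradient algorithm that uses only the strong convexity and smoothness constants $\mu$ and $L$, and converges linearly on every uniformly strongly connected network for every closed convex regularizer. We then prove that no linear method with fixed parameters can do this from $L$ alone. When $\mu$ is also known, the condition number and the inverse spectral gap must multiply as the gap tends to zero. For smooth problems, our algorithm matches this lower bound, including its leading constant.

## 1. Introduction

In decentralized optimization, $n$ workers train a common model by exchanging messages with their neighbors. We consider the composite problem

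$$\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The smooth loss $f_i$ is private to worker $i$. The convex function $g$ is shared, and may encode a constraint or promote sparsity. The losses need not resemble each other.

Links are often one-way and change over time, and workers rarely know how well the network mixes. On a fixed undirected network this ignorance is harmless, since NIDS [2] converges with step size $1/L$ whatever the graph. On directed or time-varying networks, the standard linearly convergent methods need a step size below a network-dependent threshold [9–11]. NIDS itself can diverge on a directed cycle of four workers (Section 4). This raises the following question.

*Can (1) be solved at a linear rate on directed, time-varying networks with parameters that do not depend on the network? If so, how much speed must be given up?*

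Our starting point is the federated algorithm of Zhang, Hu and Johansson [1]. Their workers evaluate gradients at *post-proximal* models but transmit *pre-proximal* models, and the proximal parameter equals the step size accumulated in the pre-proximal model. This lets a server recover the exact average gradient despite the nonlinear proximal operator. We use the same separation without a server. It makes every exchange of messages an average inside one convex function, so no exchange can increase our Lyapunov function.

### 1.1. Contribution

Let $\kappa=L/\mu$. For doubly stochastic mixing matrices with second singular value at most $\sigma$, let $\chi=1/(1-\sigma^2)$.

- We propose an algorithm whose only parameters are $\mu$ and $L$. It converges linearly for every $g$ on all uniformly strongly connected directed networks, including unbalanced ones.
- On time-varying doubly stochastic networks, it needs $O((\kappa\chi+\chi^{3/2})\log(1/\epsilon))$ rounds. The term $\chi^{3/2}$ disappears if $g=0$, or if the mixing matrix is fixed, symmetric and positive semidefinite.
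- We prove a converse for linear methods with fixed parameters and any finite amount of memory. A method that converges on all directed networks must pay the product $\kappa\chi$ as $\chi\to\infty$, even when it runs on an undirected network. For $g=0$, the leading constants of the two bounds agree.
- We prove that no such method works for all $\mu>0$ at once. In this sense NIDS has no directed counterpart.

### 1.2. Related Work

**Fixed Undirected Networks.** EXTRA [4] converges exactly with a constant step size. NIDS [2] and the closely related exact diffusion [3] allow network-independent steps, with complexity $O((\kappa+\chi)\log(1/\epsilon))$. Linear rates with a shared regularizer appear in [5–7], and adaptive step sizes in [8]. These analyses rely on a fixed symmetric or reversible mixing matrix.

**Directed and Time-Varying Networks.** Subgradient-push [15] avoids network-dependent tuning through diminishing steps, and converges sublinearly. The guarantees for DIGing and Push-DIGing [9], push-pull [10], SONATA [11] and PG-ExtraPush [12] impose network-dependent conditions on the step size. So does the linearly convergent dual averaging method of [13], which also mixes before the proximal step. Accelerated methods reach $O(\chi\sqrt\kappa\log(1/\epsilon))$ on smooth time-varying problems when $\chi$ is known [14]. Fenchel dual gradient methods [16] handle time-varying undirected graphs, but solve a local optimization problem in each round.

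The closest work is by Pang [17, 18]. He interprets push-sum on unreliable directed graphs as dual ascent and proves linear convergence for smooth losses. His method needs no network-dependent parameter, and for $g=0$ our Lyapunov function is essentially his dual objective. To our knowledge, the linear rate with a non-smooth regularizer, the sharp rate for $g=0$, and both converse results are new.

**Borrowed Tools.** Our communication step is push-sum [19]. The local step and its decrease estimate come from proximal dual coordinate ascent [20]. The converse uses a state-space model in the spirit of [21]. Its proof combines the gain-margin argument of robust control [22], applied to centralized optimization in [23], with ideas from the local theory of stable polynomials [24]. A related instability of high-order consensus on large graphs is studied in [25].

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $1_n$ is the all-one vector. We write $P_{\eta g}(v)=\arg\min_x\{\eta g(x)+\frac12\|x-v\|^2\}$. For a closed convex function $\varphi$ with conjugate $\varphi^*$, the Fenchel–Young gap is
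$$\Gamma_\varphi(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0.$$
Bold letters stack the workers' variables, and mixing matrices act on them blockwise.

## 2. Proposed Algorithm

In round $r$, the network applies a nonnegative column-stochastic matrix $W^r$ with positive diagonal. The entry $W^r_{ij}$ is the fraction of its message that worker $j$ gives to worker $i$. For example, each worker may split its message equally among itself and its current out-neighbors.

Worker $i$ holds a weight $w_i$, a correction variable $c_i$, and a pre-proximal model. We denote this model by $\widehat z_i^r$ after communication and by $v_i^r$ after the local update. The post-proximal model $z_i^r$ is the worker's output.

**Algorithm 1** (worker $i$)

1. **Input:** $\mu$, $L$ and any $x_i^0\in\mathbb R^d$.
2. Set $w_i^0=1$ and $v_i^0=c_i^0=x_i^0-\nabla f_i(x_i^0)/\mu$.
3. **For** $r=1,2,\ldots$:
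   - Send $W_{ji}^r\,(w_i^{r-1}v_i^{r-1},\,w_i^{r-1})$ to each out-neighbor $j$.
   - Set $w_i^r=\sum_jW_{ij}^rw_j^{r-1}$ and $\widehat z_i^r=\frac1{w_i^r}\sum_jW^r_{ij}w_j^{r-1}v_j^{r-1}$.
   - Set $z_i^r=P_{g/\mu}(\widehat z_i^r)$ and $\eta_i^r=1/(L-\mu+\mu w_i^r)$.
   - Set $v_i^r=\widehat z_i^r-\eta_i^r\big(\nabla f_i(z_i^r)+\mu(c_i^{r-1}-z_i^r)\big)$.
   - Set $c_i^r=c_i^{r-1}+w_i^r(v_i^r-\widehat z_i^r)$.

A round costs one gradient, one proximal evaluation, and a message of $d+1$ numbers. On doubly stochastic networks, $w_i^r=1$ and the step size is exactly $1/L$. Two properties explain the design.

**Mixing before the proximal operator.** The proximal operator never overwrites the transmitted variable. Mixing preserves $\sum_iw_iv_i$, and a local update changes $w_iv_i$ and $c_i$ by the same amount. Hence, on every network,

$$\sum_iw_i^r=n,\qquad\sum_iw_i^r\widehat z_i^r=\sum_ic_i^{r-1},\qquad\sum_iw_i^rv_i^r=\sum_ic_i^r.\tag{2}$$

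These identities take the place of the server's exact average in [1]. Mixing post-proximal models would destroy them.

**Matching the proximal parameter to the accumulated step.** With $\theta_i^r:=\mu w_i^r\eta_i^r\in(0,1)$, the correction update reads

$$c_i^r=(1-\theta_i^r)c_i^{r-1}+\theta_i^r\big(z_i^r-\nabla f_i(z_i^r)/\mu\big).\tag{3}$$

Thus each worker's gradients always carry total weight $1/\mu$ in the conserved sum, however unevenly the network treats that worker. The regularizer receives the same weight. This is a discounted form of the parameter $(t+1)\eta$ used in [1].

## 3. Analysis

We first state the convergence result and then its converse. The proofs are in the Appendix.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. The function $g$ is proper, closed and convex.

**Assumption 3.2.** There are $\underline w>0$, $\sigma\in[0,1)$ and an integer $B\ge1$ such that $w_i^r\ge\underline w$ for all $i,r$ and, for all $r\ge B$, the second largest singular value of
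$$\operatorname{diag}(w^r)^{-1/2}\,W^r\cdots W^{r-B+1}\operatorname{diag}(w^{r-B})^{1/2}$$
is at most $\sigma$.

The algorithm uses none of these network constants. For doubly stochastic matrices with $\|W^r-1_n1_n^T/n\|\le\sigma$, we can take $B=\underline w=1$.

More generally, suppose that all nonzero entries are at least $a>0$ and that the union of any $B_0$ consecutive graphs is strongly connected. Then Assumption 3.2 holds with $B=nB_0$, $\underline w=a^B$ and $\sigma=1-a^B$ (Section 6.1).

Let $x^\star$ solve (1), and set
$$\chi:=\frac1{1-\sigma^2},\qquad\tilde\kappa:=1+\frac{\kappa-1}{\underline w},\qquad\phi_i:=\frac{f_i}\mu-\frac12\|\cdot\|^2,\qquad\psi:=\frac g\mu+\frac12\|\cdot\|^2.$$
On doubly stochastic networks, $\tilde\kappa=\kappa$. Our Lyapunov function is

$$\Omega^r:=\sum_i\Big[\Gamma_{\phi_i}(x^\star,-c_i^r)+w_i^r\,\Gamma_\psi(x^\star,v_i^r)\Big].\tag{4}$$

Its first part measures the error in the corrections, and its second part measures the error in the models. With $v^\star:=x^\star-\nabla f(x^\star)/\mu$, the initial error is
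$$E_0:=\sum_i\big[(\kappa-1)\|x_i^0-x^\star\|^2+\|v_i^0-v^\star\|^2\big].$$

**Theorem 3.3.** *Under Assumption 3.1, $\Omega^r$ is nonincreasing for every sequence of mixing matrices. If Assumption 3.2 also holds, then for all $r\ge0$,*
$$\sum_iw_i^{r+1}\|z_i^{r+1}-x^\star\|^2\le2E_0\Big(1+\frac1T\Big)^{-\lfloor r/B\rfloor},$$
*where one may take*

- *(a) $T=12B(\tilde\kappa\chi+\chi^{3/2})$ in all cases;*
- *(b) $T=\tilde\kappa(1+\chi)$ if $B=1$ and $g=0$;*
- *(c) $T=8\kappa\chi$ if $B=1$ and $W^r=W$ is symmetric and positive semidefinite.*

For doubly stochastic matrices, part (b) bounds the convergence factor of the distance to $x^\star$ by

$$1-(1+o(1))\frac{1-\sigma}\kappa\qquad\text{as }\sigma\uparrow1.\tag{5}$$

NIDS is faster than this on undirected networks. To show that the loss is unavoidable, it suffices to take $d=1$, $g=0$, a fixed matrix $W$, and the losses

$$f_i(x)=\tfrac h2x^2-b_ix,\qquad b\in\mathbb R^n.\tag{6}$$

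**Definition 3.4.** A *fixed-parameter method* with $m\ge1$ communication steps per iteration is a recursion

$$\boldsymbol\xi^{r+1}=\sum_{l=0}^m\Big[(W^l\otimes A_l)\boldsymbol\xi^r+(W^l\otimes u_l)\nabla\mathbf f(\mathbf z^r)\Big],\qquad z_i^r=C\xi_i^r,\qquad\boldsymbol\xi^0=0.\tag{7}$$

Here $W^l$ is a matrix power, $\nabla\mathbf f(\mathbf z)$ stacks the $\nabla f_i(z_i)$, and the local state $\xi_i$ has any finite dimension. The real matrices $A_l$, columns $u_l$ and row $C$ do not depend on $n$, $W$, $h$ or $b$.

The method is *universal on an interval* $I$ if $z_i^r\to x^\star$ for all $i$, for every $n$, every problem (6) with $h\in I$, and every doubly stochastic $W$ with positive entries.

This class contains the recursions of EXTRA, exact diffusion, NIDS and gradient tracking. It also contains their variants with constant momentum or a fixed number of mixing steps. The parameters may depend on $I$.

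**Theorem 3.5.**

- *(a) Suppose a fixed-parameter method is universal on $[\mu,L]$. Then there are $h\in[\mu,L]$ and a function $\varepsilon(\lambda)$, tending to $0$ as $\lambda\uparrow1$, with the following property. If $W$ is symmetric and doubly stochastic, and $b$ is an eigenvector with eigenvalue $\lambda\in(0,1)$, then*
$$\limsup_{r\to\infty}\|\mathbf z^r-x^\star1_n\|^{1/r}\ge1-(1+\varepsilon(\lambda))\frac{m(1-\lambda)}\kappa.$$
- *(b) No fixed-parameter method is universal on $(0,L]$.*

Part (a) matches (5) per communication step, and its constant is sharp within the class (7). To see this, run Algorithm 1 with any $\mu'\in(0,\mu)$ in place of $\mu$. Each $\phi_i^*$ is then finite everywhere, so the contraction proved for Theorem 3.3(b) also holds from $c_i^0=v_i^0=0$. The resulting method has the form (7) with $m=1$, and $\mu'$ can be arbitrarily close to $\mu$.

Requiring convergence only for lazy matrices $(I+W)/2$ does not avoid the obstruction. Substituting this matrix into (7) gives another fixed-parameter method. Part (b) therefore still holds, and part (a) holds with $2m$ in place of $m$.

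## 4. An Exactly Solvable Example

We illustrate the tradeoff on (6) with a circulant matrix $W$, where the dynamics can be computed in closed form. On a Fourier mode with eigenvalue $\lambda\ne1$, the error in $(z^r,c^{r-1})$ under Algorithm 1 is multiplied by
$$\begin{pmatrix}\lambda(1-\vartheta)&-\lambda/\kappa\\-\vartheta&1-1/\kappa\end{pmatrix},\qquad\vartheta=\frac{h-\mu}L.$$
For $h=\mu$, the eigenvalues are $\lambda$ and $1-1/\kappa$. For $h=L$, they are $0$ and $1-(1-\lambda)/\kappa$, in agreement with Theorem 3.5(a).

NIDS with step size $1/L$ has the characteristic polynomial
$$\zeta^2-\tilde\lambda(2-h/L)\zeta+\tilde\lambda(1-h/L),\qquad\tilde\lambda=(1+\lambda)/2.$$
For $h=L$, its nonzero root is $1-(1-\lambda)/2$. On a slow undirected mode, it is thus about $\kappa/2$ times faster than Algorithm 1.

Now take the directed cycle of four workers, each keeping half of its message. This network has the eigenvalue $\lambda=(1+\mathrm i)/2$. For $h=\mu$ and $\kappa\to\infty$, the NIDS roots tend to $(3+\mathrm i\pm\sqrt{-4+2\mathrm i})/4$. One of these has modulus greater than $1.15$, so NIDS is unstable on this network for all large $\kappa$.

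## 5. Conclusion

Communicating pre-proximal models gives a linearly convergent method for composite problems on directed, time-varying networks, with no network-dependent tuning. Among fixed-parameter methods, such independence requires knowledge of $\mu$, and its asymptotic cost on smooth problems is exactly (5).

We do not know whether the term $\chi^{3/2}$ in Theorem 3.3(a) is necessary for general regularizers. We also do not claim that the dependence on $B$ or $\underline w$ is optimal, and $\underline w$ can be exponentially small on unbalanced graphs. The converse does not cover adaptive methods or time-dependent schedules.

## 6. Appendix

### 6.1. Preliminary facts

**Convexity.** Write $K=\kappa-1$ and $P=P_{g/\mu}$. A proper closed convex function is $s$-strongly convex if and only if its conjugate is $1/s$-smooth [26, Theorem 5.26]. Since $\phi_i$ is convex and $K$-smooth, $\phi_i^*$ is $1/K$-strongly convex. Since $\psi$ is $1$-strongly convex, $\psi^*$ is $1$-smooth, with $\nabla\psi^*=P$. Consequently,

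$$\Gamma_\psi(x,v)=\psi(x)-\psi(Pv)-\langle v,x-Pv\rangle\ge\tfrac12\|x-Pv\|^2,\tag{8}$$

$$\Gamma_\psi(Pv',v)=\psi^*(v)-\psi^*(v')-\langle Pv',v-v'\rangle\le\tfrac12\|v-v'\|^2.\tag{9}$$

Optimality of $x^\star$ gives $Pv^\star=x^\star$. Since $-c_i^0=\nabla\phi_i(x_i^0)$, smoothness and (9) give $\Omega^0\le E_0/2$. By (3), $-c_i^r$ is a convex combination of gradients of $\phi_i$, so it stays in the domain of $\phi_i^*$.

Suppose that $\sum_iw_i=n$ and $\sum_iw_iv_i=\sum_ic_i$. For every $x\in\operatorname{dom}g$, the linear terms cancel in

$$\sum_i\big[\Gamma_{\phi_i}(x,-c_i)+w_i\Gamma_\psi(x,v_i)\big]=\frac n\mu F(x)+\sum_i\big[\phi_i^*(-c_i)+w_i\psi^*(v_i)\big].\tag{10}$$

Let $\widehat\Omega^r$ denote (4) evaluated at $(w^r,\widehat{\mathbf z}^r,\mathbf c^{r-1})$. By (2), identity (10) applies to both $\Omega^r$ and $\widehat\Omega^r$. The decreases due to communication and to the local update are
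$$\alpha_r:=\Omega^{r-1}-\widehat\Omega^r,\qquad\beta_r:=\widehat\Omega^r-\Omega^r.$$

**Mixing as conditional expectation.** Let $(X_r)$ be a Markov chain on the workers, with $X_0$ uniform and $\Pr(X_r=i\mid X_{r-1}=j)=W^r_{ij}$. Then $\Pr(X_r=i)=w_i^r/n$.

In Sections 6.1 and 6.2, $v^r$, $\widehat z^r$ and $z^r$ denote the random vectors $v^r_{X_r}$, $\widehat z^r_{X_r}$ and $z^r_{X_r}$. The communication step becomes

$$\widehat z^r=\mathbb E[v^{r-1}\mid X_r].\tag{11}$$

Put $\|Y\|_\circ^2=n\,\mathbb E\|Y\|^2$ and $\operatorname{Var}Y=\|Y-\mathbb EY\|_\circ^2$. The matrix in Assumption 3.2 represents, in orthonormal coordinates, conditional expectation from functions of $X_{r-B}$ to functions of $X_r$. Its top singular value is $1$ and corresponds to constants. Hence, for a function $Y$ of $X_{r-B}$ and a function $Z$ of $X_r$,

$$\operatorname{Var}\mathbb E[Y\mid X_r]\le\sigma^2\operatorname{Var}Y,\qquad\operatorname{Var}Z\le\chi\|Y-Z\|_\circ^2.\tag{12}$$

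The second inequality follows from the first, because
$$\|Y-Z\|_\circ^2\ge\operatorname{Var}Y+\operatorname{Var}Z-2\sigma\sqrt{\operatorname{Var}Y\operatorname{Var}Z}\ge(1-\sigma^2)\operatorname{Var}Z.$$

**Uniformly connected networks.** We verify the claim following Assumption 3.2. The set reachable from a given worker gains a member every $B_0$ rounds until it contains everyone. Any product of $B=nB_0$ consecutive matrices therefore has all entries at least $a^B$. Together with the positive diagonals, this gives $w_i^r\ge a^B$ for all $r$.

It also shows that the joint law of $(X_{r-B},X_r)$ dominates $a^B$ times the product of its marginals. The remainder is $1-a^B$ times a coupling of the same marginals. By Cauchy–Schwarz, all correlations are at most $1-a^B$, which is the required bound on $\sigma$.

### 6.2. Proof of Theorem 3.3

We first bound the two decreases from below.

**Lemma 6.1.** *For every $r\ge1$, $\|P(v^{r-1})-z^r\|_\circ^2\le2\alpha_r$.*

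*Proof.* By (10), $\alpha_r=n\,\mathbb E[\psi^*(v^{r-1})-\psi^*(\widehat z^r)]$. By (11), $\mathbb E\langle z^r,v^{r-1}-\widehat z^r\rangle=0$. The identity in (9) then gives $\alpha_r=n\,\mathbb E\,\Gamma_\psi(z^r,v^{r-1})$, and (8) finishes the proof. ∎

For a given round $r$, let $G_i(x):=\Gamma_{\phi_i}(x,-c_i^{r-1})$. This function is nonnegative and $K$-smooth, so

$$\|\nabla G_i(x)\|^2\le2KG_i(x).\tag{13}$$

**Lemma 6.2.** *For every $r\ge1$,*
$$\sum_i\theta_i^rG_i(z_i^r)\le\beta_r\qquad\text{and}\qquad\|v^r-\widehat z^r\|_\circ^2\le2\beta_r.$$

*Proof.* Fix a worker and drop its indices. Put $y=-c^{r-1}$ and $u=\nabla G(z)=\nabla\phi(z)-y$. The local update is
$$-c^r=y+\theta u,\qquad v=\widehat z-\theta u/w,\qquad\theta=w/(w+K).$$
Since $y+u=\nabla\phi(z)$, we have $\phi^*(y+u)-\phi^*(y)=\langle z,u\rangle-G(z)$. Strong convexity of $\phi^*$ and (9) give
$$\phi^*(y+\theta u)-\phi^*(y)\le\theta\langle z,u\rangle-\theta G(z)-\frac{\theta(1-\theta)}{2K}\|u\|^2,$$
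$$w\big[\psi^*(v)-\psi^*(\widehat z)\big]\le-\theta\langle z,u\rangle+\frac{\theta^2}{2w}\|u\|^2.$$
Because $(1-\theta)/K=\theta/w$, the right-hand sides add up to $-\theta G(z)$. Summing over workers and using (10) proves the first claim.

By (13), $w\|v-\widehat z\|^2=\theta^2\|u\|^2/w\le2\theta(1-\theta)G(z)$. Summing proves the second claim. ∎

Neither lemma uses connectivity, so $\Omega^r$ is nonincreasing on every network. The next lemma bounds the remaining error by the local decrease and the disagreement.

**Lemma 6.3.** *With $S=\operatorname{Var}z^r$,*
$$\widehat\Omega^r\le\Big(\sqrt{\tilde\kappa\beta_r}+\sqrt{(\tilde\kappa-1)S/2}\Big)^2+\sqrt{S\operatorname{Var}\widehat z^r}-\frac S2.$$

*Proof.* Let $\bar z=\mathbb Ez^r\in\operatorname{dom}g$. Since $F(x^\star)\le F(\bar z)$, identity (10) gives
$$\widehat\Omega^r\le\sum_iG_i(\bar z)+\sum_iw_i^r\Gamma_\psi(\bar z,\widehat z_i^r).$$

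For the first sum, smoothness and (13) yield
$$G_i(\bar z)\le\Big(\sqrt{G_i(z_i^r)}+\sqrt{K/2}\,\|\bar z-z_i^r\|\Big)^2.$$
Since $\theta_i^r\ge1/\tilde\kappa$, Lemma 6.2 gives $\sum_iG_i(z_i^r)\le\tilde\kappa\beta_r$. Also, $K\sum_i\|\bar z-z_i^r\|^2\le(\tilde\kappa-1)S$. Minkowski's inequality now gives the squared term.

By (8), the second sum equals
$$n\psi(\bar z)-\sum_iw_i^r\psi(z_i^r)+\sum_iw_i^r\langle\widehat z_i^r-\mathbb E\widehat z^r,\,z_i^r-\bar z\rangle.$$
Strong convexity bounds the first two terms together by $-S/2$. Cauchy–Schwarz bounds the last by $\sqrt{S\operatorname{Var}\widehat z^r}$. ∎

By (8), the left-hand side of the bound in Theorem 3.3 is at most $2\widehat\Omega^{r+1}\le2\Omega^r$. It therefore suffices to prove $\Omega^r\le E_0(1+1/T)^{-\lfloor r/B\rfloor}$.

**Part (a).** Fix $r\ge B$. Put $\delta=\Omega^{r-B}-\Omega^r$ and $V^t=\operatorname{Var}v^t$. Connect $P(v^{r-B})$ to $z^r$ through the sequence
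$$P(v^{r-B}),\ z^{r-B+1},\ P(v^{r-B+1}),\ \ldots,\ z^r.$$
It has $2B-1$ increments. By Lemmas 6.1 and 6.2 and nonexpansiveness of $P$, their squared norms sum to at most $2\delta$. Thus (12) gives

$$S\le4B\chi\delta.\tag{14}$$

Next, (11) and the Markov property give
$$v^r=\mathbb E[v^{r-B}\mid X_r]+\sum_{t=r-B+1}^r\mathbb E[v^t-\widehat z^t\mid X_r].$$
The same formula without its last summand gives $\widehat z^r$. We apply (12), Lemma 6.2, convexity of the square, and $1/(1-\sigma)\le2\chi$ to obtain

$$\max\{V^r,\operatorname{Var}\widehat z^r\}\le\big(\sigma\sqrt{V^{r-B}}+\sqrt{2B\delta}\big)^2\le\sigma V^{r-B}+4B\chi\delta.\tag{15}$$

Define $\Psi^t=\Omega^t+V^t/(8B\chi)$ and $\Delta=\Psi^{r-B}-\Psi^r$. By (15),
$$\Delta\ge\frac\delta2+\frac{V^{r-B}}{16B\chi^2}.$$
Together with (14) and (15), this gives
$$\beta_r\le2\Delta,\qquad S\le8B\chi\Delta,\qquad\max\{V^r,\operatorname{Var}\widehat z^r\}\le16B\chi^2\Delta.$$
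Substituting into Lemma 6.3 and using $\Omega^r\le\widehat\Omega^r$, we get
$$\Psi^r\le\Big[4\tilde\kappa+8B\chi(\tilde\kappa-1)+\sqrt{128}\,B\chi^{3/2}+2\chi\Big]\Delta\le T\Delta.$$
Hence $\Psi^r\le(1+1/T)^{-1}\Psi^{r-B}$. Since $V^0\le E_0$, we have $\Psi^0\le E_0$. Iterating over multiples of $B$ and using monotonicity of $\Omega^r$ proves (a).

**Part (b).** When $B=1$, Lemma 6.1 and (12) give $S\le2\chi\alpha_r$. When $g=0$, we also have $\widehat z^r=z^r$. Lemma 6.3 and Cauchy–Schwarz then give
$$\Omega^r\le\Big(\sqrt{\tilde\kappa\beta_r}+\sqrt{(\tilde\kappa-1)\chi\alpha_r}\Big)^2+\chi\alpha_r\le\tilde\kappa(1+\chi)(\alpha_r+\beta_r).$$
Since $\alpha_r+\beta_r=\Omega^{r-1}-\Omega^r$, this proves (b).

**Part (c).** Here $w_i^r=1$, so we take $\tilde\kappa=\kappa$. Let $c_i^\star=-\nabla\phi_i(x^\star)$, and define
$$e_i^r=(v_i^r-v^\star)-(c_i^r-c_i^\star),\qquad M^r=\langle\mathbf e^r,(I-W)^\dagger\mathbf e^r\rangle,$$
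where $\dagger$ denotes the pseudoinverse. By (2), $\sum_ie_i^r=0$. Moreover, $M^r\le2\chi\|\mathbf e^r\|^2$.

Let $\mathbf u$ be $\mathbf v^{r-1}$ with its mean over workers subtracted. The local update leaves $v_i-c_i$ unchanged, so $\mathbf e^r=\mathbf e^{r-1}-(I-W)\mathbf u$. Expanding gives
$$M^r-M^{r-1}=\|\mathbf u-\mathbf e^{r-1}\|^2-\|\mathbf e^{r-1}\|^2-\langle\mathbf u,W\mathbf u\rangle.$$
The vector $\mathbf u-\mathbf e^{r-1}$ is the centered version of $\mathbf c^{r-1}-\mathbf c^\star$, whose blocks are $\nabla G_i(x^\star)$. By (13), its squared norm is at most $2\kappa\widehat\Omega^r$. Since $0\preceq W\preceq I$, we also have $\langle\mathbf u,W\mathbf u\rangle\ge\|W\mathbf u\|^2=\operatorname{Var}\widehat z^r$. Therefore

$$\operatorname{Var}\widehat z^r\le2\kappa\widehat\Omega^r+\Big(1-\frac1{2\chi}\Big)M^{r-1}-M^r.\tag{16}$$

Put $\delta=\Omega^{r-1}-\Omega^r$. As in part (b), $S\le2\chi\delta$, and the squared term in Lemma 6.3 is at most $2\kappa\chi\delta$. Young's inequality gives
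$$\widehat\Omega^r\le2\kappa\chi\delta+\kappa S+\frac{\operatorname{Var}\widehat z^r}{4\kappa}\le4\kappa\chi\delta+\frac{\operatorname{Var}\widehat z^r}{4\kappa}.$$
We substitute (16) and use $\Omega^r\le\widehat\Omega^r$. With $T=8\kappa\chi$, the result is
$$(T+1)\Omega^r+\frac{M^r}{2\kappa}\le T\Omega^{r-1}+\Big(1-\frac1{2\chi}\Big)\frac{M^{r-1}}{2\kappa}.$$
Since $1-1/(2\chi)\le T/(T+1)$, the quantity $\Omega^r+M^r/(2\kappa(T+1))$ contracts by the factor $T/(T+1)$.

Finally, $\|c_i^0-c_i^\star\|\le K\|x_i^0-x^\star\|$ gives $\|\mathbf e^0\|^2\le2\kappa E_0$, and hence $M^0\le4\kappa\chi E_0$. The contracting quantity therefore starts at no more than $3E_0/4$. This proves (c). ∎

### 6.3. Proof of Theorem 3.5

Suppose that (7) is universal on a nondegenerate interval $I\subset(0,\infty)$. Let $\mathbb H$ be the open right half-plane. We use Hurwitz's theorem: on a connected open set, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

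If $Wb=\lambda b$, then (7) gives $\mathbf z^r=a_r(\lambda)b$. Here $a_r$ is a polynomial of degree at most $mr$ that depends on $h$. By linearity, we may allow complex $b$.

For large $n$, any given $\lambda$ with $|\lambda|<1$ is a strictly positive convex combination of the $n$-th roots of unity. It is thus an eigenvalue of a positive circulant stochastic matrix, with an eigenvector of mean zero. Applying universality to this eigenvector and to $b=1_n$ gives

$$a_r(\lambda)\to0\quad(|\lambda|<1),\qquad a_r(1)\to1/h.\tag{17}$$

Let $A(\lambda)=\sum_l\lambda^lA_l$ and $u(\lambda)=\sum_l\lambda^lu_l$. Write
$$-qC\big(\mathrm{Id}-qA(\lambda)\big)^{-1}u(\lambda)=\frac{N(q,\lambda)}{D(q,\lambda)}$$
with coprime polynomials $N$ and $D$, which do not depend on $h$. Taking generating functions in (7) gives the formal identity

$$Q_hH_h=N,\qquad Q_h:=D+hN,\qquad H_h:=(1-q)\sum_{r\ge0}a_r(\lambda)q^r.\tag{18}$$

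By (17), $N\not\equiv0$. Since $N$ and $D$ are coprime, their set $\mathcal Z$ of common zeros is finite.

**Lemma 6.4.** *For $h\in I$, the polynomial $Q_h$ has no zero in*
$$\mathcal U=\{(q,\lambda):|q|\max(1,|\lambda|)^m<1\}.$$

*Proof.* Suppose that $H_h$ converges absolutely at every point of an open set. By (18), each zero of $Q_h$ in that set lies in $\mathcal Z$. A polynomial in two complex variables has no isolated zeros, so $Q_h$ has no zeros there.

By (17), this applies to the bidisc $|q|<1$, $|\lambda|<1$. Hence $\sum_ra_r(\lambda)q^r=N/((1-q)Q_h)$ is jointly holomorphic on the bidisc. For each $\varrho\in(0,1)$, Cauchy's estimate gives $|a_r(\lambda)|\le C_\varrho\varrho^{-r}$ when $|\lambda|\le\varrho$.

The maximum principle, applied to $a_r(\lambda)/\lambda^{mr}$ outside this disc, then gives
$$|a_r(\lambda)|\le C_\varrho\,\varrho^{-r}(|\lambda|/\varrho)^{mr}\qquad(|\lambda|\ge\varrho).$$
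Taking $\varrho$ close to $1$ shows that $H_h$ converges absolutely throughout $\mathcal U$. The first paragraph now applies to $\mathcal U$. ∎

We next expand around $(q,\lambda)=(1,1)$. Substitute
$$q=e^{-p},\qquad\lambda=e^{-(s-p)/m},$$
so that $q\lambda^m=e^{-s}$. Call the resulting entire functions $\mathcal N$, $\mathcal D$ and $\mathcal Q_h$. By Lemma 6.4, $\mathcal Q_h$ has no zero in $\mathbb H^2$.

Let $k$ be the smaller of the orders of vanishing of $\mathcal N$ and $\mathcal D$ at the origin. Write their homogeneous parts of degree $k$ as $s^kN_0(p/s)$ and $s^kD_0(p/s)$. The polynomials $N_0$ and $D_0$ are not both zero.

**Lemma 6.5.** *For every $h\in I$, the polynomial $D_0+hN_0$ is nonzero, and all its roots lie in $(-\infty,0]$. Moreover,*
$$D_0(1)=0,\qquad N_0(1)\ne0,\qquad N_0(0)=0,\qquad D_0(0)\ne0.$$

*Proof.* As $\epsilon\downarrow0$,
$$\epsilon^{-k}\mathcal Q_h(\epsilon p,\epsilon s)\to s^k(D_0+hN_0)(p/s)$$
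locally uniformly. On $\mathbb H^2$, the ratio $p/s$ takes every value outside $(-\infty,0]$. By Hurwitz's theorem, $D_0+hN_0$ is identically zero or has all its roots in $(-\infty,0]$.

The first alternative holds for at most one $h$, so choose another. By (17) and Abel's theorem, $H_h(q,1)\to1/h$ as $q\uparrow1$. Since $\lambda=1$ on the line $s=p$, this says
$$\frac{N_0(1)}{D_0(1)+hN_0(1)}=\frac1h.$$
Thus $D_0(1)=0$ and $N_0(1)\ne0$. In particular, the first alternative never holds.

For $|\lambda|<1$, Abel's theorem gives $H_h(q,\lambda)\to0$ as $q\uparrow1$. By (18), $N(1,\lambda)=0$. Hence $q-1$ divides $N$, and $N_0(0)=0$.

By coprimality, $q-1$ does not divide $D$. Thus $\mathcal Q_h(0,s)=\mathcal D(0,s)$ has a finite order $k'\ge k$ at $s=0$. It remains to show that $k'=k$, which is equivalent to $D_0(0)\ne0$.

Suppose that $k'>k$. Let $\gamma$ be the maximum of $(k'-j)/i$ over the monomials $p^is^j$ with $i\ge1$ that occur in $\mathcal Q_h$. A monomial of total degree $k$ gives a ratio above $1$, and only finitely many monomials do so. The maximum therefore exists, and $\gamma>1$.

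Every monomial of $\mathcal Q_h$ satisfies $\gamma i+j\ge k'$. Consequently, locally uniformly on $\mathbb H^2$,
$$\epsilon^{-k'}\mathcal Q_h(\epsilon^\gamma p,\epsilon s)\to s^{k'}\varphi(p/s^\gamma),$$
where $\varphi$ is a nonconstant polynomial with $\varphi(0)\ne0$. Since $(1+\gamma)\pi/2>\pi$, the ratio $p/s^\gamma$ takes every nonzero complex value on $\mathbb H^2$. The limit thus has a zero in $\mathbb H^2$ without vanishing identically. This contradicts Hurwitz's theorem. ∎

**Part (b).** Let $I=(0,L]$. By Lemma 6.5, $D_0$ is a nonzero polynomial with a root at $1$. For small $h>0$, the polynomial $D_0+hN_0$ therefore has a root near $1$. This contradicts the same lemma.

**Part (a).** Let $I=[\mu,L]$. We claim that, for some $h\in I$, the polynomial $D_0+hN_0$ has a root

$$t_0\in[-1/(\kappa-1),\,0].\tag{19}$$

Suppose not. By Lemma 6.5 and compactness, there is $\tau>1/(\kappa-1)$ such that none of these polynomials vanishes on $\mathbb C\setminus(-\infty,-\tau]$. On this domain, the function
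$$R:=\frac{D_0+LN_0}{D_0+\mu N_0}$$
is holomorphic. It omits $(-\infty,0]$, because $R(t)=-y$ with $y\ge0$ would make $t$ a root for $h=(L+y\mu)/(1+y)\in I$. Lemma 6.5 also gives $R(0)=1$ and $R(1)=\kappa$.

Therefore $\zeta\mapsto\sqrt{R(\zeta^2-\tau)}$ is a holomorphic self-map of $\mathbb H$. It sends $\sqrt\tau$ to $1$ and $\sqrt{1+\tau}$ to $\sqrt\kappa$. By the Schwarz–Pick lemma, it does not increase hyperbolic distance, which equals $|\log(x/y)|$ for positive reals $x$ and $y$. Hence $\kappa\le(1+\tau)/\tau$. This contradicts the choice of $\tau$ and proves (19).

We finish by turning this root into a slow mode. Fix the corresponding $h$, let $\lambda=e^{-\ell}$, and substitute $p=m\ell y$ and $s=m\ell(y+1)$. As $\ell\downarrow0$,
$$(m\ell)^{-k}\mathcal Q_h\big(m\ell y,\,m\ell(y+1)\big)\to(y+1)^k(D_0+hN_0)\Big(\frac y{y+1}\Big)$$
locally uniformly in $y$. The limit is a nonzero polynomial with the root $y_0=t_0/(1-t_0)\in[-1/\kappa,0]$. By Hurwitz's theorem, $Q_h(\cdot,\lambda)$ has a zero
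$$q_\lambda=e^{-m\ell(y_0+o(1))},\qquad|q_\lambda|\le e^{(1+o(1))m\ell/\kappa}.$$

For $\lambda<1$ sufficiently close to $1$, the point $(q_\lambda,\lambda)$ lies outside the finite set $\mathcal Z$, so $N(q_\lambda,\lambda)\ne0$. By (18), the radius of convergence of $\sum_ra_r(\lambda)q^r$ is then at most $|q_\lambda|$. Since $\ell=(1+o(1))(1-\lambda)$,
$$\limsup_{r\to\infty}|a_r(\lambda)|^{1/r}\ge\frac1{|q_\lambda|}\ge1-(1+o(1))\frac{m(1-\lambda)}\kappa.$$
The eigenvector $b$ in the theorem has mean zero, so $x^\star=0$ and the error is $a_r(\lambda)b$. This proves the bound for $\lambda$ near $1$. For the remaining $\lambda$, we choose $\varepsilon(\lambda)$ large enough that the bound is nonpositive. ∎
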